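# Minimal Dependences in Sparse Networks: How Large and How Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak minimal dependence of a variable $X$ is a set on which $X$ depends although $X$ is independent of every proper subset. Ramazi and Kalantari introduced these sets to relax faithfulness, together with a strong variant for which their MD-PC algorithm searches. We determine how far sparsity restricts them. Consider Bayesian networks on $N$ variables, each with at most $p$ parents and at most $q$ states, where $q\ge3$. We show that the largest possible weak minimal dependence leaves out $q^{\pm O(p)}(1+Nq^{-p^2/4})$ variables, whereas a tree of XOR gates leaves out about $N/p$. For large $N$, the maximum number of weak minimal dependences of one variable is $2^{(1-\delta)N}$, where $\delta=q^{-\Theta(p^2)}$ as $p$ grows. The networks attaining these bounds contain zero probabilities but satisfy both assumptions of MD-PC. Hence, for every fixed $p\ge6$, oracle MD-PC can need exponentially many tests, and capping the size of the sets it searches can lose a true edge. Strong minimal dependences obey no comparable bound: with $p=2$ and $q=4$, one of them can have $N-3$ members, and there can be $\Theta(2^N/\sqrt N)$ of them.

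## 1 INTRODUCTION

Constraint-based structure learning recovers a directed acyclic graph (DAG) from conditional independence (CI) tests. Under faithfulness, sparsity makes this feasible. If no variable has more than $p$ parents, then tests that condition on at most $p$ variables decide every adjacency [Spirtes et al., 2000]. Finer bounds on the number of tests are given by Franquesa Monés et al. [2026].

Faithfulness fails when variables matter jointly but not individually, as the inputs of an XOR gate do. Adjacency faithfulness [Ramsey et al., 2006] still excludes such relations. Marx et al. [2021] admitted them among three variables, and Hourican et al. [2026] studied that relaxation in finite samples. Lee et al. [2026] admitted interactions up to a prescribed order. Ramazi and Kalantari [2026] removed the limit on the order by defining *minimal dependences* of arbitrary size. Their MD-PC algorithm lists the strong minimal dependences of every variable and uses them to retain edges that PC would delete.

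This raises the question of whether sparsity still helps. Ramazi and Kalantari prove that a *symmetric* minimal dependence consists of one node and some of its parents, so it has at most $p+1$ variables (their Corollary 2). They also suggest that MD-PC needs only $O(N^p)$ tests on $N$ variables (their Remark 2). For minimal dependences that are not symmetric, they describe the connecting trails but do not bound the size or the number.

We bound both, and we show by a construction that the bounds have the right exponents when variables may have three or more states. The in-degree does restrict a weak minimal dependence, but only to a fraction $1-q^{-p^2/4+O(p)}$ of a large network. The bound for the symmetric case therefore has no useful extension, and the $O(N^p)$ estimate fails under the assumptions of MD-PC. All results concern exact independences, as in the oracle analysis of that algorithm.

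## 2 PROBLEM FORMULATION

An *$(N,p,q)$-network* is a DAG $\mathcal G$ over a set $\mathcal X$ of $N$ variables, together with a distribution $P$ that factorizes according to $\mathcal G$. Each variable has at most $p$ parents and at most $q$ states. The *family* of a node consists of the node and its parents. The *moral graph* joins two variables when they share a family. All constants in $O(\cdot)$ are absolute.

The following definitions and assumptions are those of Ramazi and Kalantari [2026].

**Definition 1 (Weak minimal dependence)** *A weak minimal dependence of $X$ is an inclusion-minimal set $\mathcal Y\subseteq\mathcal X\setminus\{X\}$ with these two properties:*

1. *$X\not\perp Y\mid\mathcal Y\setminus\{Y\}$ for some $Y\in\mathcal Y$;*
2. *if $|\mathcal Y|\ge2$, then $X$ is independent of each member of $\mathcal Y$.*

This is equivalent to
$$X\not\perp\mathcal Y\qquad\text{and}\qquad X\perp\mathcal Y'\ \text{ for all }\mathcal Y'\subsetneq\mathcal Y.\tag{1}$$
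Indeed, Property 1 implies $X\not\perp\mathcal Y$. Conversely, a set satisfying (1) has Property 2 and, by contraction, Property 1.

**Definition 2 (Strong minimal dependence)** *A strong minimal dependence is defined in the same way, with Property 1 replaced by the requirement that some $Y\in\mathcal Y$ satisfy*
$$X\not\perp Y\mid\mathcal U\qquad\text{whenever }\ \mathcal Y\setminus\{Y\}\subseteq\mathcal U\subseteq\mathcal X\setminus\{X,Y\}.\tag{2}$$
*Such a $Y$ is a dependent member. A set $\mathcal Z$ is symmetric if, for every $Z\in\mathcal Z$, the set $\mathcal Z\setminus\{Z\}$ is a strong minimal dependence of $Z$ all of whose members are dependent.*

**Assumption 1 (Minimal-dependence faithfulness)** *Each endpoint of an edge is a dependent member of some strong minimal dependence of the other endpoint.*

**Assumption 2 (Minimal orientation)** *Let $\mathcal Y_1\cup\{V\}$ and $\mathcal Y_2\cup\{V\}$ be symmetric, where $\mathcal Y_1$ and $\mathcal Y_2$ are disjoint and no edge joins them. If all of $\mathcal Y_1\cup\mathcal Y_2$ are parents of $V$, then $\mathcal Y_1$ and $\mathcal Y_2$ are dependent given any set of other variables that contains $V$. Otherwise, they are dependent given any set of other variables that omits $V$.*

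Let $m(N,p,q)$ be the least value of $N-|\mathcal Y|$ over all weak minimal dependences $\mathcal Y$ in all $(N,p,q)$-networks.

**Problem 1** *Find $m(N,p,q)$. Find also how many minimal dependences one variable can have.*

**Example 1 (XOR tree)** Let $X$ be the parity of $k$ independent fair bits, computed by a tree of XOR gates with $p$ inputs each. The bits form a weak minimal dependence of $X$. There are about $k/(p-1)$ gates, so about $N/p$ variables lie outside it.

XOR gates are far from optimal, even among binary and strictly positive networks.

**Example 2 (Interpolation)** Let $p\ge2$, and let $H$ consist of $p-1$ fair bits. Give these bits $K=2^{p-1}-1$ common children $Y_i\in\{-1,1\}$, with $P(Y_i=1\mid H=h)=\theta_h$ for distinct numbers $\theta_h\in(0,1)$. The square matrix with entries $\theta_h^j(1-\theta_h)^{K-j}$, $0\le j\le K$, is a rescaled Vandermonde matrix. Hence there are $\nu(h)\in(-1,1)$ and $c>0$ with
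$$\sum_h\nu(h)P(y\mid h)=c\,y_1\cdots y_K .$$
Take $L$ independent copies, with roots $H^1,\dots,H^L$. Add variables $C_\ell\in\{-1,1\}$ with conditional mean $\nu(H^\ell)C_{\ell-1}$, where $C_0=1$, and put $X=C_L$. Then $\mathbb E[X\,1\{\mathcal Y=y\}]$ is a nonzero multiple of the product of all $LK$ coordinates of $y$, so (1) holds. The fraction of variables left out is at most $p\,2^{1-p}$.

We next show that, once a third state is available, the correct exponent is quadratic in $p$.

## 3 EXTREMAL MINIMAL DEPENDENCES

### 3.1 THE SIZE OF A WEAK MINIMAL DEPENDENCE

Both upper bounds rest on one inequality, which needs neither positivity nor any form of faithfulness.

**Lemma 1** *Let $\mathcal Y$ be a weak minimal dependence in an $(N,p,q)$-network. For $Y\in\mathcal Y$, let $\mathcal B_Y$ be the set of its moral neighbors outside $\mathcal Y$. If no two members of $\mathcal I\subseteq\mathcal Y$ are moral neighbors, then*
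$$\sum_{Y\in\mathcal I}q^{-|\mathcal B_Y|}\le\Big|\bigcup_{Y\in\mathcal I}\mathcal B_Y\Big|\,\ln q .$$

In the proof, each $Y\in\mathcal I$ forbids one configuration of $\mathcal B_Y$. Minimality forces these constraints to be satisfiable however the configurations are chosen. Too many random constraints, however, are unsatisfiable.

**Theorem 1** *Let $p\ge1$, $q\ge2$ and $D=\lfloor(p+1)^2/4\rfloor$. Every weak minimal dependence $\mathcal Y$ in an $(N,p,q)$-network satisfies*
$$|\mathcal Y|\le(2p^2+2p+1)\,q^{D+1}(\ln q)\,\big(N-|\mathcal Y|\big).$$

The number $D$ is the most pairs, of one member and one non-member, that a family can contain. A network can approach the bound if each member reaches about $p^2/4$ non-members, through about $p/2$ children that are themselves members. The difficulty is that the conditional probabilities of these children must sum to one, which interferes with the interpolation of Example 2. We send the surplus probability to a third, absorbing state.

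For $p\ge6$ and $q\ge3$, put
$$a=\lfloor p/2\rfloor-1,\qquad b=\lceil p/2\rceil-1,\qquad Q=q^b,\qquad K^*=(a+1)Q^{a-1}.$$
Then $aQ=q^{O(p)}$ and $K^*=q^{p^2/4+O(p)}$.

**Theorem 2** *Let $p\ge6$ and $q\ge3$. Let $K_1,\dots,K_L\le K^*$ be positive multiples of $a+1$, and let $2\le t_\ell\le K_\ell$. For every $N\ge\sum_\ell K_\ell+aQL+4$, there is an $(N,p,q)$-network that satisfies Assumptions 1 and 2 and has an edge $X'\to X$ and disjoint sets $\mathcal C_\ell$ of sizes $K_\ell$ with the following properties. Let $\mathcal F$ consist of the sets formed by taking exactly $t_\ell$ variables from each $\mathcal C_\ell$.*

1. *Every $\mathcal T\in\mathcal F$ is a weak minimal dependence of $X$.*
2. *The strong minimal dependences of $X$ of size at least two are exactly the sets $\mathcal T\cup\{X'\}$ with $\mathcal T\in\mathcal F$. The same holds with $X$ and $X'$ exchanged.*
3. *$X\perp X'$, while the endpoints of every other edge are dependent given any set of other variables.*

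For instance, take $p=10$, $q=3$ and $L=1$. The theorem gives a weak minimal dependence with 2,657,205 members in a network with only 328 other variables. An XOR tree of the same in-degree needs more than 295,000 other variables.

Theorems 1 and 2 together answer the first part of Problem 1.

**Theorem 3** *For all $N\ge2$, $p\ge1$ and $q\ge3$,*
$$\log_q m(N,p,q)=\max\Big\{0,\ \log_qN-\frac{p^2}{4}\Big\}+O(p).$$
*The same holds when only networks satisfying Assumptions 1 and 2 are allowed.*

In particular, fix $q\ge3$ and $c>0$, and let $p\sim c\sqrt{\log_qN}$. Then $m=N^{\max\{0,\,1-c^2/4\}+o(1)}$. Thus $2\sqrt{\log_qN}$ is the threshold in-degree at which a weak minimal dependence can contain all but $N^{o(1)}$ variables.

### 3.2 THE NUMBER OF WEAK MINIMAL DEPENDENCES

For $p\ge6$ and $q\ge3$, define $\varepsilon=2aQ/(K^*+aQ)$. Then $\varepsilon<1$ and $\varepsilon=q^{-p^2/4+O(p)}$.

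**Theorem 4** *(i) For $p\ge1$ and $q\ge2$, there is $\delta\ge q^{-O(p^2)}$ such that, in any $(N,p,q)$-network, at most $2^{(1-\delta)N}$ sets are weak minimal dependences of some variable.*

*(ii) For $p\ge6$, $q\ge3$ and all sufficiently large $N$, some $(N,p,q)$-network satisfying Assumptions 1 and 2 has a variable with at least $2^{(1-\varepsilon)N}$ weak and at least $2^{(1-\varepsilon)N}$ strong minimal dependences.*

Bounded in-degree thus gives an exponential saving over the trivial count $2^N$, but the saving in the exponent is only $q^{-\Theta(p^2)}$ as $p$ grows.

### 3.3 THE STRONG CASE

Ramazi and Kalantari state, after their Definition 2, that strong minimal dependences are also weak. If that were so, Theorems 1 and 4(i) would cover both kinds. The two definitions, however, take minimal elements of different collections of sets, and the bounds do not transfer.

**Proposition 1** *Let $N\ge7$ and $2\le t\le N-5$. There is a strictly positive $(N,2,4)$-network in which one variable has at least $\binom{N-5}{t}$ strong minimal dependences of size $t+2$ that are not weak.*

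The choice $t=N-5$ gives size $N-3$. The choice $t=\lceil(N-5)/2\rceil$ gives $\Theta(2^N/\sqrt N)$ sets. This count is optimal up to a constant factor by Sperner's theorem, because the strong minimal dependences of a variable form an antichain. We do not claim Assumptions 1 and 2 for this example.

### 3.4 RELATION TO MIXTURE MODELS

The closest bounds that we know of concern mixtures of $r$ product distributions on binary variables. Chen and Moitra [2019] showed that moments of order $2r$ distinguish such mixtures, and that order $o(r)$ does not suffice. Gordon and Schulman [2022] studied the underlying linear algebra. Example 2 is a moment-matching construction of this kind.

Fixing the neighbors of well-separated variables reduces a mixture of graphical models to a mixture of products [Anandkumar et al., 2012, Gordon et al., 2023]. The proof of Lemma 1 begins with that reduction. Treating the $m$ non-members as one latent variable with $q^m$ states would then give only $m=\Omega(\log N)$ for fixed $p$ and $q$. Lemma 1 uses the fact that each member sees few non-members, and gives $m=\Omega(N)$ with the optimal leading exponent in $p$ for $q\ge3$.

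The counting step in the lemma is the first-moment bound for random formulas [Franco and Paull, 1983]. The absorbing state in Theorem 2 is a form of rejection sampling, and we verify the assumptions by the genericity argument of Meek [1995].

## 4 CONSEQUENCES FOR THE MD-PC ALGORITHM

MD-PC [Ramazi and Kalantari, 2026, Algorithm 1] first searches, in increasing size, through the sets of variables that are individually independent of $X$. It stores the strong minimal dependences among them. It then deletes edges as PC does, and finally joins $X$ to the dependent members of the stored sets. The natural way to exploit a known in-degree is to stop the first search at some size.

**Corollary 1** *Fix $p\ge6$ and $q\ge3$, and let $N$ be sufficiently large. Each of the following occurs on some $(N,p,q)$-network satisfying Assumptions 1 and 2.*

1. *Oracle MD-PC performs at least $2^{(1-\varepsilon)N}$ distinct CI tests, and its output lists at least that many sets.*
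2. *Oracle MD-PC, with its first search restricted to sets of size at most $(1-\varepsilon)N$, returns no edge of any kind between two variables that are adjacent in $\mathcal G$.*

The bound on the output applies to any algorithm that lists the minimal dependences explicitly. The corollary makes no claim about algorithms that find the graph without listing them.

## 5 CONCLUSION

With $q\ge3$ states and in-degree $p$, a weak minimal dependence can contain all but a $q^{-p^2/4+O(p)}$ fraction of a large network, and the constant $1/4$ is optimal. Minimal-dependence faithfulness and minimal orientation do not improve this bound. For strong minimal dependences in general networks, even in-degree two gives essentially no restriction.

The dependences that we construct are exact but can be very faint, and we make no finite-sample claims. Theorem 2 also uses a third state and zero probabilities. For binary networks, including strictly positive ones, Theorem 1 and Example 2 place the smallest fraction left out between $2^{-p^2/4-O(p)}$ and $p\,2^{1-p}$. We have not closed this gap.

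## A APPENDIX

**Proof of Lemma 1.** Let $\mathcal Y$ be a weak minimal dependence of $X$. By (1), there is a value $x_0$ such that
$$\mu(y)=P(x_0,y)-P(x_0)P(y)$$
is not identically zero. Also by (1), summing $\mu$ over any one coordinate gives zero. Fix the coordinates in $\mathcal Y\setminus\mathcal I$ at values for which the remaining tensor $\mu^*$ is nonzero.

Let $h$ range over the assignments to $\mathcal X\setminus\mathcal Y$, a set that includes $X$. Then
$$\mu(y)=\sum_h\big(1\{h_X=x_0\}-P(x_0)\big)P(y,h).$$
Each factor of $P$ involves at most one member of $\mathcal I$. Grouping the factors accordingly gives
$$\mu^*=\sum_hc(h)\bigotimes_{Y\in\mathcal I}f_Y(h|_{\mathcal B_Y}),\tag{3}$$
where $c(h)$ is real and $f_Y(\cdot)$ is a nonnegative vector indexed by the states of $Y$.

Choose any assignment $\sigma_Y$ to $\mathcal B_Y$ for each $Y\in\mathcal I$. We claim that some $h$ has $h|_{\mathcal B_Y}\ne\sigma_Y$ for all $Y\in\mathcal I$. Write $f=f_Y(\sigma_Y)$. If $f=0$, let $T_Y$ be the identity. Otherwise $\mathbf 1^\top f>0$, and we put
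$$T_Yv=v-\frac{\mathbf 1^\top v}{\mathbf 1^\top f}\,f .$$
In both cases $T_Yf=0$, and $T_Y$ fixes every vector with sum zero. Hence $\bigotimes_YT_Y$ fixes $\mu^*$. If the claim were false, this map would send every term of (3) to zero, giving $\mu^*=0$. The claim follows.

Now choose the $\sigma_Y$ independently and uniformly, and put $\mathcal B=\bigcup_{Y\in\mathcal I}\mathcal B_Y$. At least one assignment to $\mathcal B$ always avoids every $\sigma_Y$. Taking the expected number of such assignments gives
$$1\le q^{|\mathcal B|}\prod_{Y\in\mathcal I}\big(1-q^{-|\mathcal B_Y|}\big)\le\exp\Big(|\mathcal B|\ln q-\sum_{Y\in\mathcal I}q^{-|\mathcal B_Y|}\Big).\qquad\square$$

**Proof of Theorem 1.** Put $k=|\mathcal Y|$ and $m=N-k$. The bound is immediate if $k\le Dm$, so assume $k>Dm$. Then $N/k\le1+1/D\le2$.

Let $n_Y=|\mathcal B_Y|$, and let $d_Y$ be the number of moral neighbors of $Y$ inside $\mathcal Y$. Each family contributes at most $D$ to $\sum_Yn_Y$ and at most $p(p+1)$ to $\sum_Yd_Y$. The averages over $\mathcal Y$ therefore satisfy $\bar n\le D+1$ and $\bar d\le2p(p+1)$.

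As in the Caro–Wei bound, order $\mathcal Y$ uniformly at random. Let $\mathcal I$ consist of the members that precede all their moral neighbors in $\mathcal Y$. Lemma 1 applies to $\mathcal I$, and $Y\in\mathcal I$ with probability $1/(1+d_Y)$. The function $(n,d)\mapsto q^{-n}/(1+d)$ has a convex logarithm and so is convex. Taking expectations and applying Jensen's inequality gives
$$m\ln q\ge\sum_{Y\in\mathcal Y}\frac{q^{-n_Y}}{1+d_Y}\ge\frac{k\,q^{-\bar n}}{1+\bar d}\ge\frac{k\,q^{-D-1}}{2p^2+2p+1}.\qquad\square$$

**Proof of Theorem 2.** We have $2\le a\le b$, $a+b+2=p$, and $Q\ge3^b\ge ab+a+2$. Isolated independent variables belong to no minimal dependence and affect none of the claims. It therefore suffices to use at most the stated number of variables.

**Step 1: The graph.** There is one module for each $\ell$. A module of length $K=K_\ell$ contains the following nodes.

- *Digits.* There are $a$ rows of $b$ roots, each uniform on $q$ equally spaced points from $-1$ to $1$. Row $r$ encodes a uniform number $H_r\in\{0,\dots,Q-1\}$. Write $H=(H_1,\dots,H_a)$.
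- *A sign.* This is a root $R$, uniform on $\{-1,1\}$.
- *Indicators.* For $2\le r\le a$ and $0\le u<Q$, the node $I_{r,u}$ has row $r$ as its parents.
- *A chain* $Y_1,\dots,Y_{K+a}$. Let $r(j)=j\bmod(a+1)$.
  - If $r(j)\ge1$, the parents of $Y_j$ are row $r(j)$ and those of $Y_{j-a},\dots,Y_{j-1}$ that exist.
  - There are $K/(a+1)\le Q^{a-1}$ indices with $r(j)=0$. Give them distinct labels $(u_2,\dots,u_a)\in\{0,\dots,Q-1\}^{a-1}$. The parents of such a $Y_j$ are $Y_{j-1}$, $R$, row 1, and $I_{2,u_2},\dots,I_{a,u_a}$.
- *An accumulator* $C_\ell$. Its parents are $R$, $Y_{K+a}$ and, if $\ell>1$, $C_{\ell-1}$.

Put $\mathcal C_\ell=\{Y_1,\dots,Y_K\}$ and $\mathcal C=\bigcup_\ell\mathcal C_\ell$. Indicators, chain nodes and accumulators are called *inner*, and take values in $\{-1,0,1\}$.

There are four more nodes. A root $S\in\{1,2,3\}$ is an additional parent of every inner node. The nodes $W\in\{-1,0,1\}$ and $X,X'\in\{-1,1\}$ carry the edges $C_L\to W$, $W\to X'$, $W\to X$ and $X'\to X$.

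The in-degree is at most $a+b+2=p$. Each module has $ab+(a-1)Q+a+2\le aQ$ nodes outside $\mathcal C$, as required.

**Step 2: The mechanisms when $S=1$.** Set $I_{r,u}=1\{H_r=u\}$ and $C_\ell=C_{\ell-1}R\,Y_{K+a}$, with $C_0=1$. Define
$$z_r=2^{-H_rQ^{r-1}},\qquad z(H)=\prod_{r=1}^az_r .$$
The map $z$ is injective.

Call $h$ *covered* if $(h_2,\dots,h_a)$ is a label. Since $Q\ge a+2$, at least $K+1$ points are covered. For $y\in\{-1,1\}^K$, let $n(y)$ count the entries equal to $-1$. Let $e_t$ be the elementary symmetric polynomial of degree $t=t_\ell$. Its value at $y$ depends only on $n(y)\in\{0,\dots,K\}$. By the invertibility of Vandermonde matrices, there are $\nu(h)\in[-1,1]$ and $c>0$ such that
$$\sum_{h\text{ covered}}\nu(h)\,z(h)^{n(y)}=c\,e_t(y)\qquad\text{for all }y\in\{-1,1\}^K.\tag{4}$$

If $j>1$ and $Y_{j-1}=0$, set $Y_j=0$. Otherwise, $Y_j$ takes each allowed nonzero value $y_j$ with probability $f_j/2$, and takes the value $0$ with the remaining probability. The allowed values are $\pm1$ for $j\le K$, and only $1$ for $j>K$. The factor $f_j\in[0,1]$ is defined as follows.

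- If $r(j)\ge1$, then $f_j=z_{r(j)}^{\,n_j}$, where $n_j$ counts the entries $-1$ among $y_j$ and the chain parents of $Y_j$.
- If $r(j)=0$ and all indicator parents equal $1$, then $f_j=\max\{R\,\nu(H_1,u_2,\dots,u_a),0\}$.
- In the remaining case, $f_j=1$.

For each $i\le K$, the indices $i,\dots,i+a$ contain every residue exactly once. An entry $y_i=-1$ therefore contributes each $z_r$ exactly once. For $y\in\{-1,1\}^K$, this gives
$$P(\mathcal C_\ell=y,\ Y_{K+a}=1\mid H=h,R=\sigma,S=1)=2^{-K-a}\,w(h,\sigma)\,z(h)^{n(y)} .$$
Here $w(h,\sigma)=\max\{\sigma\nu(h),0\}$ if $h$ is covered, and $w(h,\sigma)=1$ otherwise. The sum $\sum_\sigma\sigma\,w(h,\sigma)$ equals $\nu(h)$ in the first case and $0$ in the second.

If any member of $\mathcal C_\ell$ is zero, then so is $Y_{K+a}$. The roots and chains of different modules are independent given $S=1$. Hence, by (4), for some $c'>0$,
$$\mathbb E\big[C_L1\{\mathcal C=y\}\mid S=1\big]=\begin{cases}c'\prod_\ell e_{t_\ell}(y_{\mathcal C_\ell})&\text{if }y\text{ has no zero entry},\\0&\text{otherwise.}\end{cases}\tag{5}$$

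**Step 3: The remaining mechanisms.** The other two values of $S$ remove unwanted independences. Let $P(S=1)=s$ and $P(S=2)=P(S=3)=(1-s)/2$. Let $V$ be an inner node.

- If $S=2$, then $V=v$ with probability $(1+\alpha v)/3$. For $V\in\mathcal C$, take $\alpha=0$. For other inner nodes, $\alpha$ is $\lambda$ times the sum of the parents outside $\mathcal C\cup\{S\}$. The conditional mean is $2\alpha/3$.
- If $S=3$, then $V=v$ with probability $(1+g_V\varphi(v))/3$, where $\varphi(v)=\tfrac32v^2-1$ and $g_V$ is a table indexed by the values of the other parents. The conditional mean is $0$.

The node $W$ copies $C_L$ with probability $\kappa$ and is uniform otherwise. Finally,
$$P(x,x'\mid w)=\tfrac14\big(1+\tau w\,(x+x'+xx')\big).$$
The joint distribution is invariant under exchanging $X$ and $X'$.

The parameters range over a box: $s,\kappa\in[0,1]$, $\lambda\in[0,1/p]$, $\tau\in[0,1/4]$, and table entries in $[-1,1]$. The joint probabilities are polynomials in the parameters, so each CI statement is a system of polynomial equations. If a statement fails at one point of the box, it fails almost everywhere. There are finitely many statements. We may thus fix an interior point at which *every CI statement that fails somewhere in the box fails*.

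**Step 4: Weak minimal dependences.** Call $\mathcal T\subseteq\mathcal C$ *full* if $|\mathcal T\cap\mathcal C_\ell|\ge t_\ell$ for all $\ell$.

Given $S=2$, the node $C_L$ has mean zero and is independent of $\mathcal C$. Given $S=3$, it has mean zero conditional on its non-descendants. So only $S=1$ contributes to $\mathbb E[W1\{\mathcal C=y\}]$, and its contribution is $\kappa s$ times (5).

Summing $e_t$ over the signs of some of its arguments gives a positive multiple of $e_t$ in the remaining arguments. This vanishes identically exactly when fewer than $t$ arguments remain. Consequently, for $\mathcal T\subseteq\mathcal C$,
$$\mathbb E[W\mid\mathcal T]\not\equiv0\iff\mathbb E[W\mid\mathcal T,S]\not\equiv0\iff\mathcal T\text{ is full}.\tag{6}$$
In particular, $\mathbb EW=0$.

For a set $\mathcal U$ containing neither $X$ nor $X'$, put $\omega=\tau\,\mathbb E[W\mid\mathcal U]$. Then $\mathbb E[X\mid\mathcal U]=\omega$ and $\operatorname{Cov}(X,X'\mid\mathcal U)=\omega-\omega^2$. Since $X$ and $X'$ are binary and $|\omega|<1$,
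$$X\perp\mathcal U\iff X\perp X'\mid\mathcal U\iff\mathbb E[W\mid\mathcal U]\equiv0.\tag{7}$$
Equations (1), (6) and (7) prove Claim 1 and $X\perp X'$. As $t_\ell\ge2$, they also show that $X$ is independent of each single member of $\mathcal C$.

**Step 5: Strong minimal dependences.** We first show that $X\not\perp V$ for every $V\notin\mathcal C\cup\{S,X,X'\}$. For $V=W$ this follows from (7). For other $V$, Step 3 lets us check it at a point with $s=0$, all $g_V=0$, and $\lambda,\kappa,\tau>0$. There, $\mathbb E[XV]=\tau\kappa\,\mathbb E[C_LV]$, and the case $S=3$ contributes a nonnegative amount.

Given $S=2$, subtract from each module node outside $\mathcal C$ its conditional mean given its parents. The resulting residuals are uncorrelated, and the nodes are nonnegative linear combinations of them. A root has a positive coefficient in every node that it reaches by a directed path avoiding $\mathcal C$.

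Every digit reaches $C_L$ in this way through $Y_{K+1},\dots,Y_{K+a}$, and every sign does so through its accumulator. Also, $V$ either is such a root or has one as a parent. Hence $\mathbb E[C_LV\mid S=2]>0$. Since $\mathbb EX=0$, we obtain $X\not\perp V$.

Now let $\mathcal Y$ have size at least two and satisfy (2) and Property 2. By the above, $\mathcal Y\subseteq\mathcal C\cup\{S,X'\}$. The node $X$ is a sink with parents $W$ and $X'$. Taking the largest $\mathcal U$ in (2) therefore shows that the dependent member is $X'$.

If $\mathbb E[W\mid\mathcal U]\not\equiv0$, the same holds for every superset of $\mathcal U$, by the tower property. So, by (6) and (7), $X'$ satisfies (2) exactly when $\mathcal Y\cap\mathcal C$ is full. The minimal such sets are $\mathcal T\cup\{X'\}$ with $\mathcal T\in\mathcal F$. Their members are individually independent of $X$, so they have Property 2 and none of their singletons satisfies (2). By symmetry, this proves Claim 2.

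**Step 6: Edges and unshielded triples.** We show two things. First, the endpoints of every edge other than $X'\to X$ are dependent given any set. Second, the endpoints of every unshielded triple are dependent given any set that contains the middle node if it is a collider, or omits it otherwise. By Step 3, one parameter point per case suffices.

Start from $s=\lambda=\kappa=\tau=0$ and all $g_V=0$, where all variables are independent. Let $J=1\{S=3\}$. Put $\varphi_V=\varphi(V)$ for inner nodes, $\varphi_V=V$ for digits and signs, and $\varphi_S=1$. For $V\ne S$, the variable $\varphi_V$ has mean zero and positive variance.

For a set $\mathcal A$ of parents of an inner node $V$, setting $g_V=\prod_{U\in\mathcal A}\varphi_U$ multiplies the joint distribution by $1+J\varphi_V\prod_{U\in\mathcal A}\varphi_U$. For configurations that avoid $W$, $X$ and $X'$, use the following multipliers.

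| Configuration | Multiplier |
|---|---|
| edge $U\to U'$ | $1+J\varphi_U\varphi_{U'}$ |
| collider $U\to V\leftarrow U'$ | $1+J\varphi_U\varphi_V\varphi_{U'}$ |
| non-collider $U-V-U'$, $V\ne S$ | $(1+J\varphi_U\varphi_V)(1+J\varphi_V\varphi_{U'})$ |
| fork $U\leftarrow S\to U'$ | $(1+J\varphi_U)(1+J\varphi_{U'})$ |

The remaining variables are jointly independent of $S$ and the displayed nodes, so conditioning on them changes nothing.

Fix $V$ in the second row, and sum it out in the third. The first three rows then take the form $1+\gamma J\varphi_U\varphi_{U'}$ with $\gamma\ne0$. If neither endpoint is $S$, this makes them dependent both given $S=3$ and after summing out $S$. If one endpoint is $S$, it makes the law of the other vary with $S$. In the last row, $\operatorname{Cov}(\varphi_U,\varphi_{U'})=\operatorname{Var}(J)/4>0$.

The other configurations are handled as follows.

- For $C_L\to W$, take $\kappa=1$, so that $W=C_L$. For $U\to C_L\to W$, also apply the multiplier of the edge $U\to C_L$.
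- For $W\to X$, take $\tau>0$. Both $\mathbb E[X\mid W]=\tau W$ and $\mathbb E[X\mid W,X'=1]=2\tau W/(1+\tau W)$ vary with $W$. For $C_L\to W\to X$, also take $\kappa=1$. The cases with $X'$ are symmetric.

The edge $X'\to X$ lies in no unshielded triple, so the list is complete. This proves Claim 3.

**Step 7: The assumptions.** Assumption 1 holds for $X'\to X$ by Step 5. For every other edge it holds by Step 6, with singleton minimal dependences.

Let $\mathcal Z$ be symmetric, and let $Z$ be its last node in a topological order. Every other $Z'\in\mathcal Z$ is a parent of $Z$. Otherwise $Z$ and $Z'$ would be independent given the other predecessors of $Z$, contrary to (2). If $|\mathcal Z|\ge3$, then $Z$ is independent of each of two of its parents, contrary to Claim 3. Every symmetric set is therefore an adjacent pair. Assumption 2 thus reduces to the statement about unshielded triples in Step 6. $\square$

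**Proof of Theorem 3.** The variable $X$ lies outside its minimal dependence. Together with Theorem 1, this gives $m\ge\max\{1,Nq^{-p^2/4-O(p)}\}$. It remains to prove $m\le q^{O(p)}(1+Nq^{-p^2/4})$ using networks that satisfy the assumptions.

A network with a single edge and dependent endpoints gives $m\le N$. This suffices for $p\le5$.

For $p\ge6$, put $L=\lceil N/K^*\rceil$ and $M=L(aQ+a+1)+4$. Then $M\le q^{O(p)}(1+Nq^{-p^2/4})$, so we may assume $N>M$. Let $k$ be the largest multiple of $a+1$ that is at most $N-aQL-4$. Since $L(a+1)\le k\le LK^*$, we can write $k=\sum_\ell K_\ell$ with admissible lengths $K_\ell$. Theorem 2 with $t_\ell=K_\ell$ gives a weak minimal dependence of size $k$, and $N-k\le M$. $\square$

**Proof of Theorem 4.** (i) The moral graph has average degree at most $\Delta=p(p+1)$. At least $N/2$ nodes have degree at most $2\Delta$. Among them, choose greedily a set $\mathcal J$ of at least $N/(4\Delta+2)$ pairwise non-neighbors. Put
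$$\beta=\frac{2^{-2\Delta-1}}{4\Delta+2},\qquad\Lambda=\frac{2\Delta\,q^{2\Delta}\ln q}{\beta}.$$
Call a node a *hub* if its degree exceeds $\Lambda$. There are at most $\Delta N/\Lambda$ hubs, and none is in $\mathcal J$.

For $\mathcal Y\subseteq\mathcal X$, let $\rho(\mathcal Y)$ count the nodes $Y\in\mathcal J$ such that $\mathcal Y$ contains $Y$ and all its non-hub neighbors. If $\mathcal Y$ is a weak minimal dependence, apply Lemma 1 to these nodes. Their sets $\mathcal B_Y$ consist of hubs and have size at most $2\Delta$. Hence
$$\rho(\mathcal Y)\le q^{2\Delta}\,\frac{\Delta N}{\Lambda}\ln q=\frac{\beta N}{2}.$$

For a uniformly random subset $\mathcal Y$, we have $\mathbb E\rho\ge\beta N$. Changing the membership of one node changes $\rho$ by at most $\Lambda+1$. The inequality of McDiarmid [1989] states that a function of $N$ independent variables, each able to change it by at most $c$, falls at least $u$ below its mean with probability at most $\exp(-2u^2/(Nc^2))$. Therefore
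$$\Pr\big(\rho\le\beta N/2\big)\le\exp\Big(-\frac{\beta^2N}{2(\Lambda+1)^2}\Big).$$
We may take $\delta=\beta^2/(2(\Lambda+1)^2)=q^{-O(p^2)}$.

(ii) Apply Theorem 2 with $L=\lfloor(N-4)/(K^*+aQ)\rfloor$, $K_\ell=K^*$ and $t_\ell=\lfloor K^*/2\rfloor$. Then $|\mathcal F|\ge\big(2^{K^*}/(K^*+1)\big)^L$. Since $K^*+1\le Q^a$, we have $\log_2(K^*+1)<aQ$. Thus
$$\liminf_{N\to\infty}\frac{\log_2|\mathcal F|}{N}>\frac{K^*-aQ}{K^*+aQ}=1-\varepsilon.\qquad\square$$

**Proof of Proposition 1.** Put $n=N-5$ and $w=\tfrac12\ln\cosh2$. All scalar variables take values in $\{-1,1\}$. The network is as follows.

- $Y$ and $M$ are fair roots.
- $A=(A_1,A_2)$ has parent $Y$, with $P(a_1,a_2\mid y)\propto e^{(t-1)wa_1y}$.
- $Z_1,\dots,Z_n$ have parents $A$ and $Y$, with $P(z\mid a_1,a_2,y)=e^{z(a_1+y)}/\big(2\cosh(a_1+y)\big)$.
- $B=(B_1,B_2)$ has parents $A$ and $M$. It equals $(A_1M,A_2)$, with each coordinate flipped independently with probability $1/4$.
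- $X$ has parents $B$ and $Y$, with conditional mean $(B_1+B_2Y)/4$.

Since $\cosh(a_1+y)=e^{w}e^{wa_1y}$, the law of $(A_1,Y)$ given $j$ of the $Z_i$ is proportional to
$$\exp\Big((t-1-j)\,w\,a_1y+(a_1+y)\sum z_i\Big),$$
where the sum runs over those $j$ variables. So $A_1$ and $Y$ are conditionally independent exactly when $j=t-1$.

Let $\mathcal U\subseteq\mathcal X\setminus\{X,Y\}$. If $B\in\mathcal U$, then $X\not\perp Y\mid\mathcal U$ by positivity. Otherwise,
$$\mathbb E[X\mid Y,\mathcal U]=\tfrac18\,\mathbb E[A_1M+A_2Y\mid Y,\mathcal U].$$
If $A\in\mathcal U$, this equals $(A_1\mathbb E[M\mid\mathcal U]+A_2Y)/8$, which varies with $Y$. If $A\notin\mathcal U$, it equals $\mathbb E[M\mid\mathcal U]\,\mathbb E[A_1\mid Y,\mathcal U]/8$. That varies with $Y$ exactly when $M\in\mathcal U$ and the number of $Z_i$ in $\mathcal U$ differs from $t-1$. The last formula, together with $\mathbb EA_1=0$, also shows that $X$ is independent of each of $Y$, $M$ and the $Z_i$.

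Let $\mathcal Y$ consist of $Y$, $M$ and any $t$ of the $Z_i$. It satisfies (2) and Property 2. In any subset of $\mathcal Y$, only $Y$ can satisfy (2), because $X$ is a sink with parents $B$ and $Y$. A proper subset containing $Y$ either omits $M$ or can be extended to contain exactly $t-1$ of the $Z_i$. In both cases (2) fails, so $\mathcal Y$ is a strong minimal dependence. It is not weak, because $t\ge2$ gives $X\not\perp Y\mid M$. $\square$

**Proof of Corollary 1.** For the first claim, use the network of Theorem 4(ii). MD-PC stores $\mathcal T\cup\{X'\}$ for every $\mathcal T\in\mathcal F$. Before doing so it checks (2), which includes the test of $X\perp X'\mid\mathcal T$. These tests are distinct.

For the second claim, use the same lengths with $t_\ell=K^*$. Each of $X$ and $X'$ then has exactly one strong minimal dependence of size at least two. Its size is $LK^*+1$, which exceeds $(1-\varepsilon)N$ for large $N$. Any set accepted by the first search contains such a dependence, so the restricted search stores nothing for either variable. The deletion stage removes their edge because $X\perp X'$. No stored set of either variable contains the other, so the edge is not restored. $\square$
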